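# MOMENTUM AS AN AVERAGE AT THE LIMIT POINT: A SHORT PROOF OF VARIANCE REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Momentum as Variance-Reduced Stochastic Gradient* states that when stochastic gradient descent with momentum converges almost surely, the momentum estimates the gradient with vanishing mean square error. We give a short proof by comparing the momentum, along each sample path, with an average of independent gradients taken at the limit point. The proof needs no error recursion, conditional expectation, or variance bound along the trajectory, and it removes the original hypothesis on the increments of the iterates. One correction to the statement is unavoidable. The original proof uses a nonrandom bound on the iterates that the statement omits, and we show by a one-dimensional quadratic example that the theorem is false without it. Our proof gives the full conclusion under that bound, and even under the weaker condition of mean square convergence of the iterates. With neither condition, it gives convergence in probability.

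## 1 INTRODUCTION

Stochastic gradient descent with momentum (SGD+M) moves along a running average of past stochastic gradients. Anonymous (n.d.), hereafter [A], interprets this average as a variance-reduced estimator. Theorem 1 of [A] asserts that its mean square error tends to zero when the iterates converge, although the individual stochastic gradients stay noisy.

The proof in [A] treats the current gradient as a moving target. It bounds the noise along the trajectory, cancels a cross term by conditioning, controls the motion of the target through a hypothesis on the increments, and solves the resulting recursion. But the iterates are assumed to converge, so a fixed target is available. This suggests a question:

*Does variance reduction follow directly from the variance formula for a sum of independent vectors?*

We show that it does. Evaluating every sampled gradient at the limit point turns the momentum into a weighted average of independent centered vectors. Both the variance of this average and the cost of the replacement are bounded by weighted averages of sequences that tend to zero. The introduction of [A] describes the comparison with the limit point as intuition, but its proof takes the other route. Here that intuition becomes the whole argument.

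We also determine which form of the theorem is true. The proof in [A] infers from almost sure convergence that the iterates lie in a nonrandom compact set. This inference is invalid, and Proposition 1 below shows that the statement, read literally, is false. We therefore prove the mean square conclusion with that bound made explicit, and then weakened.

Section 2 fixes the setting, and Section 3 gives the results and the complete proof of the main theorem. Section 4 compares the argument with earlier ones, and Section 5 discusses its scope. Appendix A proves two supplementary propositions, neither of which is used in the main proof.

## 2 PRELIMINARIES

We keep the setting of [A]. The problem is

$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim\mathcal D}[f_\xi(x)],\tag{1}$$

where $\mathbb E\nabla f_\xi(x)=\nabla F(x)$ and the set $\mathcal Z:=\{x\mid\nabla F(x)=0\}$ is nonempty. From a given $x^0$ and $m^0=0$, SGD+M computes

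$$m^{t+1}=(1-\alpha_t)m^t+\alpha_t\nabla f_{\xi_{t+1}}(x^t),\qquad x^{t+1}=x^t-\eta_t m^{t+1},\qquad t\ge0.\tag{2}$$

The samples $\xi_1,\xi_2,\dots$ are independent with law $\mathcal D$. The parameters $\alpha_t\in[0,1]$ and $\eta_t\ge0$ are nonrandom, and $\alpha_0=1$. We write

$$e^t:=m^{t+1}-\nabla F(x^t),\qquad \|X\|_{L^2}:=(\mathbb E\|X\|^2)^{1/2},$$

where $\|\cdot\|$ is the Euclidean norm or its operator norm.

**Assumption 1.** *There is $L<\infty$ such that, for almost every $\xi$,*

$$\|\nabla f_\xi(x)-\nabla f_\xi(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^d.\tag{3}$$

**Assumption 2.** *There is $\sigma\ge0$ such that*

$$\mathbb E\|\nabla f_\xi(z)\|^2\le\sigma^2,\qquad\forall z\in\mathcal Z.\tag{4}$$

In particular, $\nabla F$ is $L$-Lipschitz, and by induction every $x^t$ and $m^t$ is square integrable.

## 3 ANALYSIS

Besides Assumptions 1 and 2, Theorem 1 of [A] assumes that $x^t\to x^*$ almost surely for a point $x^*\in\mathcal Z$, that

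$$\sum_{t\ge0}\alpha_t=\infty,\qquad\alpha_t\to0,\tag{5}$$

and that

$$\|x^{t+1}-x^t\|/\alpha_t\to0\quad\text{almost surely.}\tag{6}$$

Its conclusion is

$$\mathbb E\|e^t\|^2\to0,\qquad\mathbb E\big[e^t(e^t)^\top\big]\to0.\tag{7}$$

Its proof also uses, in equation (9) of [A], a nonrandom $R<\infty$ such that

$$\sup_t\|x^t\|\le R\quad\text{almost surely.}\tag{8}$$

Under (8), bounded convergence gives $\mathbb E\|x^t-x^*\|^2\to0$. Part (ii) below therefore contains the theorem of [A] with (8) included, and it does not require (6).

**Theorem 1.** *Let Assumptions 1 and 2 and condition (5) hold, and suppose that the iterates of (2) converge almost surely to a point $x^*\in\mathcal Z$. Then:*

*(i) $e^t\to0$ in probability.*

*(ii) If $\mathbb E\|x^t-x^*\|^2\to0$, and in particular if (8) holds, then (7) holds.*

*Proof.* Unrolling (2) gives

$$m^{t+1}=\sum_{s=0}^t w_{t,s}\nabla f_{\xi_{s+1}}(x^s),\qquad w_{t,s}:=\alpha_s\prod_{r=s+1}^t(1-\alpha_r)\in[0,\alpha_s].$$

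The weights sum to one, because $\alpha_0=1$ and each update is a convex combination. For fixed $s$ we have $w_{t,s}\to0$, because $\sum_r\alpha_r=\infty$. Hence

$$0\le c_s\to0\quad\Longrightarrow\quad\sum_{s=0}^t w_{t,s}c_s\to0,\tag{9}$$

since the limit superior of the sum is at most $\sup_{s\ge k}c_s$ for every $k$.

Now move every gradient in $e^t$ to $x^*$. By (3) and $\nabla F(x^*)=0$,

$$\|e^t\|\le\underbrace{\Big\|\sum_{s=0}^t w_{t,s}\nabla f_{\xi_{s+1}}(x^*)\Big\|}_{N_t}+\underbrace{L\sum_{s=0}^t w_{t,s}\|x^s-x^*\|+L\|x^t-x^*\|}_{B_t}.\tag{10}$$

The vectors $\nabla f_{\xi_{s+1}}(x^*)$ are independent and centered, so (4) and (9) give

$$\mathbb E N_t^2\le\sigma^2\sum_{s=0}^t w_{t,s}^2\le\sigma^2\sum_{s=0}^t w_{t,s}\alpha_s\to0.$$

By (9) with $c_s=\|x^s-x^*\|$, we have $B_t\to0$ almost surely, which proves (i). In case (ii), the triangle inequality in $L^2$ and (9) with $c_s=\|x^s-x^*\|_{L^2}$ give $\|B_t\|_{L^2}\to0$. Thus $\|\mathbb E[e^t(e^t)^\top]\|\le\mathbb E\|e^t\|^2\to0$. ∎

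The next result shows that the extra hypothesis in (ii) cannot be deleted, even if (6) is restored. The example has convex quadratic losses and a constant step size.

**Proposition 1.** *Let $d=1$ and $f_\xi(x)=\xi x^2/2$, where $\xi=4$ with probability $1/4$ and $\xi=0$ otherwise. Run (2) with $x^0=1$, $\eta_t\equiv1$ and $\alpha_t=(t+1)^{-2/3}$. Then Assumptions 1 and 2 and conditions (5) and (6) hold, and $x^t\to0\in\mathcal Z$ almost surely. Nevertheless,*

$$\limsup_{t\to\infty}\mathbb E|e^t|^2=\infty.$$

As in [A], the point $x^*$ in Theorem 1 is nonrandom. Convergence theorems for SGD+M (Gadat et al., 2018; Sebbouh et al., 2021) can produce a limit that depends on the run. The following variant covers that case, with orthogonality in place of independence.

**Proposition 2.** *Let Assumptions 1 and 2 and conditions (5) and (8) hold. If $\nabla F(x^t)\to0$ almost surely, and in particular if $x^t$ converges almost surely to a random point of $\mathcal Z$, then (7) holds.*

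**Remark 1.**

1. *Inequality (10) also gives a bound at every finite time:*
$$\|e^t\|_{L^2}\le\sigma\Big(\sum_{s=0}^t w_{t,s}^2\Big)^{1/2}+L\sum_{s=0}^t w_{t,s}\|x^s-x^*\|_{L^2}+L\|x^t-x^*\|_{L^2}.$$
*Any mean square rate for the iterates thus yields one for the momentum.*

2. *When $F(x)=\|x\|^2/2$ and $\eta_t\equiv1$, we have $e^t=-x^{t+1}$, whatever the noise. On these problems the hypothesis $\mathbb E\|x^t-x^*\|^2\to0$ is necessary as well as sufficient for (7).*

3. *The rule for updating $x^t$ enters the proof only through square integrability. Theorem 1 therefore holds for the same gradient average along any square integrable sequence with the stated convergence.*

## 4 RELATED WORKS

Recursive averaging of stochastic gradients goes back at least to Gupal & Bazhenov (1972) and Ruszczyński (1980). The usual mean square analysis follows the error from one step to the next, as in Mokhtari et al. (2020, Lemma 1) and [A]. Huang & Lee (2022, Lemma 2) give a closely related result for dual averaging. They keep the analogue of (6) and explicitly assume bounded iterates for their mean square conclusion. Cutkosky & Mehta (2020) unroll the error recursion, and Liu et al. (2020, Lemmas 1 and 2) unroll the momentum with constant weights. The noise decomposition in our proof of Proposition 2 is the one used by Liu et al.

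These arguments all need a variance bound along the trajectory, a martingale cancellation, and control of the increments $x^{t+1}-x^t$. The proof of Theorem 1 needs none of the three. It takes the variance at a single point, where Assumption 2 applies directly and the samples are independent. Its only limiting device is (9), whose counterpart is also needed to solve the error recursion. In return for their extra steps, the tracking arguments also apply when the iterates do not converge.

The closest ideas to ours come from the convex analysis of dual averaging. Lee & Wright (2012) and Duchi & Ruan (2021) show that averaged stochastic gradients approach the gradient at the solution. Duchi & Ruan (2021, Section 4.1) add and subtract the sampled gradient at the solution to verify a martingale noise condition. We use the same splitting, but bound the difference pathwise by (3). Implication (9) is the classical Toeplitz lemma. We claim neither ingredient as new. Our contribution is the observation that together they replace the whole proof in [A], along with the correction of its statement.

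The gap between almost sure and mean square stability is classical. Meterez et al. (2026) discuss it for SGD, and Andreyev et al. (2026) study mean square stability of one-dimensional SGD+M with constant parameters. Our proof of Proposition 1 adapts the polar coordinate method of Khas'minskii (1967), in the small-noise regime of Auslender & Mil'shtein (1982). It removes oscillating terms with perturbed test functions (Kushner, 1984).

## 5 DISCUSSIONS

Once the iterates converge, variance reduction by momentum is a weighted law of large numbers at the limit point. The mode of convergence of the iterates determines what follows. Almost sure convergence gives a consistent gradient estimator, and mean square convergence gives a vanishing mean square error. Like [A], we assume convergence of the iterates, and we draw no conclusion about whether SGD+M is faster than SGD.

## REPRODUCIBILITY STATEMENT

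Theorem 1 is proved in Section 3, and Propositions 1 and 2 are proved in Appendix A. No claim relies on numerical computation or on a lemma of [A].

## REFERENCES

Arseniy Andreyev, Advikar Ananthkumar, Marc Walden, Tomaso Poggio, and Pierfrancesco Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.

Anonymous [A]. Momentum as variance-reduced stochastic gradient. Manuscript under double-blind review, n.d.

E. I. Auslender and G. N. Mil'shtein. Asymptotic expansions of the Liapunov index for linear stochastic systems with small noise. *Journal of Applied Mathematics and Mechanics*, 46:277–283, 1982.

Ashok Cutkosky and Harsh Mehta. Momentum improves normalized SGD. In *International Conference on Machine Learning*, 2020.

John C. Duchi and Feng Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49(1):21–48, 2021.

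Sébastien Gadat, Fabien Panloup, and Sofiane Saadane. Stochastic heavy ball. *Electronic Journal of Statistics*, 12(1):461–529, 2018.

A. M. Gupal and L. G. Bazhenov. A stochastic analog of the conjugate gradient method. *Cybernetics*, 8:138–140, 1972.

Zih-Syuan Huang and Ching-pei Lee. Training structured neural networks through manifold identification and variance reduction. In *International Conference on Learning Representations*, 2022.

R. Z. Khas'minskii. Necessary and sufficient conditions for the asymptotic stability of linear stochastic systems. *Theory of Probability and Its Applications*, 12(1):144–147, 1967.

Harold J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press, 1984.

Sangkyun Lee and Stephen J. Wright. Manifold identification in dual averaging for regularized stochastic online learning. *Journal of Machine Learning Research*, 13:1705–1744, 2012.

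Yanli Liu, Yuan Gao, and Wotao Yin. An improved analysis of stochastic gradient descent with momentum. arXiv:2007.07989, 2020.

Alexandru Meterez, Pranav Ajit Nair, Depen Morwani, Cengiz Pehlevan, Sham Kakade, and Alex Damian. A defense of the quadratic model. arXiv:2607.21716, 2026.

Aryan Mokhtari, Hamed Hassani, and Amin Karbasi. Stochastic conditional gradient methods: From convex minimization to submodular maximization. *Journal of Machine Learning Research*, 21, 2020. arXiv:1804.09554.

Andrzej Ruszczyński. Feasible direction methods for stochastic programming problems. *Mathematical Programming*, 19:220–229, 1980.

Othmane Sebbouh, Robert M. Gower, and Aaron Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In *Conference on Learning Theory*, pp. 3935–3971, 2021.

## A PROOFS

Throughout this appendix, $\mathbb E_t$ denotes expectation conditional on $\xi_1,\dots,\xi_t$.

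*Proof of Proposition 1.* We have $\mathbb E\xi=1$ and $\mathbb E\xi^2=4$. Thus $F(x)=x^2/2$ and $\mathcal Z=\{0\}$, and the assumptions hold with $L=4$ and $\sigma=0$. Condition (5) is immediate. Define

$$h_t:=\sqrt{\alpha_t}=(t+1)^{-1/3},\qquad(u_t,v_t):=(x^t,m^t/h_t)=r_t(\cos\theta_t,\sin\theta_t).$$

Each radius $r_t$ takes finitely many values, all positive. Indeed, $r_0=1$ and $(x^1,m^1)=(1-\xi_1,\xi_1)\ne0$, and for $t\ge1$ the update (2) is a linear map with determinant $1-\alpha_t\neq0$.

We drop the index $t$, mark time $t+1$ by a subscript $+$, and write $\xi=\xi_{t+1}$. All $O(\cdot)$ estimates hold with nonrandom constants for $t$ beyond a nonrandom $t_0$. Since $h/h_+=1+O(h^3)$, the update (2) becomes

$$u_+=u-hv-h^2\xi u+O(h^3r),\qquad v_+=v+h\xi u-h^2v+O(h^3r).\tag{11}$$

Squaring and adding gives

$$r_+^2=r^2+2h(\xi-1)uv+h^2\big[(\xi^2-2\xi)u^2-v^2\big]+O(h^3r^2),\tag{12}$$

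and therefore

$$\mathbb E_t r_+^2=r^2+h^2(2u^2-v^2)+O(h^3r^2).\tag{13}$$

*Almost sure decay.* Divide (12) by $r^2$ and expand the logarithm to second order. Since $\mathbb E(\xi-1)^2=3$,

$$\begin{aligned}\mathbb E_t\log(r_+^2/r^2)&=h^2\big(2\cos^2\theta-\sin^2\theta-\tfrac32\sin^22\theta\big)+O(h^3)\\&=h^2\big(-\tfrac14+G'(\theta)\big)+O(h^3),\end{aligned}\tag{14}$$

where $G(\theta):=\frac34\sin2\theta+\frac3{16}\sin4\theta$.

By (11), $uv_+-vu_+=h(\xi u^2+v^2)+O(h^2r^2)$ and $uu_++vv_+=r^2(1+O(h))$. We may thus choose the angles so that

$$\theta_+-\theta=h(\xi\cos^2\theta+\sin^2\theta)+O(h^2).$$

This increment has conditional mean $h+O(h^2)$, so Taylor's formula yields

$$\mathbb E_t[h_+G(\theta_+)]-hG(\theta)=h^2G'(\theta)+O(h^3).\tag{15}$$

Put $Y_t:=\log r_t^2-h_tG(\theta_t)$ and $D_t:=Y_{t+1}-\mathbb E_tY_{t+1}$. Subtracting (15) from (14), and using (12) to bound $D_t$, we get

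$$Y_{t+1}-Y_t=-\tfrac14h_t^2+O(h_t^3)+D_t,\qquad D_t=O(h_t).$$

Since $\sum_t h_t^4<\infty$, the martingale with increments $h_tD_t$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma then gives $\sum_{s<t}D_s=o(t^{1/3})$ almost surely. Also $\sum_{s<t}h_s^2\sim3t^{1/3}$ and $\sum_{s<t}h_s^3=O(\log t)$. Consequently,

$$t^{-1/3}\log r_t^2\to-\tfrac34\quad\text{almost surely.}$$

Hence, almost surely, $x^t\to0$ and $|x^{t+1}-x^t|/\alpha_t\le(t+1)^{2/3}(r_t+r_{t+1})\to0$. This proves (6).

*Mean square growth.* Put $H_t:=r_t^2-\frac32h_tu_tv_t$. Then $|H_t-r_t^2|\le\frac34h_tr_t^2$, so $H_t>0$. By (11),

$$\mathbb E_t[h_+u_+v_+]=huv+h^2(u^2-v^2)+O(h^3r^2).$$

Combining this with (13) gives

$$\mathbb E_tH_+=H+\tfrac12h^2r^2+O(h^3r^2)=\big(1+\tfrac12h^2+O(h^3)\big)H.$$

Taking expectations and multiplying over $t\ge t_0$, we obtain

$$t^{-1/3}\log\mathbb E r_t^2\to\tfrac32.\tag{16}$$

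Suppose that $\mathbb E|x^t|^2$ were bounded. Then $m^t=x^{t-1}-x^t$ would be bounded in $L^2$, so $\mathbb E r_t^2=O(t^{2/3})$, contradicting (16). Finally, $e^t=m^{t+1}-x^t=-x^{t+1}$, so $\limsup_t\mathbb E|e^t|^2=\infty$. ∎

*Proof of Proposition 2.* Fix $z\in\mathcal Z$ and put $K:=L(R+\|z\|)$. The vectors $\delta^s:=\nabla f_{\xi_{s+1}}(x^s)-\nabla F(x^s)$ satisfy $\mathbb E_s\delta^s=0$, so they are orthogonal in $L^2$. By (3), (4) and (8),

$$\|\delta^s\|_{L^2}\le\|\nabla f_{\xi_{s+1}}(x^s)\|_{L^2}\le\sigma+K.$$

Since $m^{t+1}=\sum_{s=0}^t w_{t,s}(\delta^s+\nabla F(x^s))$ and $w_{t,s}\le\alpha_s$,

$$\|e^t\|_{L^2}\le(\sigma+K)\Big(\sum_{s=0}^t w_{t,s}\alpha_s\Big)^{1/2}+\sum_{s=0}^t w_{t,s}\|\nabla F(x^s)\|_{L^2}+\|\nabla F(x^t)\|_{L^2}.$$

We have $\|\nabla F(x^s)\|\le K$, so bounded convergence gives $\|\nabla F(x^s)\|_{L^2}\to0$. The right-hand side therefore tends to zero by (9), and the matrix limit in (7) follows from $\|\mathbb E[e^t(e^t)^\top]\|\le\mathbb E\|e^t\|^2$. ∎
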